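# A short proof of the optimal distribution-free Bernstein inequalities for Bernoulli log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ren proved Bernstein-type inequalities for the log-likelihood of independent Bernoulli variables $X_i\sim\mathrm{Ber}(p_i)$ and for its part $\sum_i X_i\log p_i$, with the best sub-gamma constants that hold for all values of the parameters. We obtain the same inequalities from a one-line estimate of the second derivative of the moment generating function. The proof uses no higher moments, no induction and no numerical evaluation of the constants. A short separate argument recovers Ren's Bennett-type inequalities in a stronger, sub-Gaussian form.

**Keywords:** Bernstein's inequality; Sub-gamma variable; Log-likelihood function; Bernoulli distribution

## 1 Introduction

Tail bounds for log-likelihoods are needed in information theory, where they quantify the asymptotic equipartition property, and in statistics, for example in community detection [3]. Let $X_1,\dots,X_n$ be independent with $X_i\sim\mathrm{Ber}(p_i)$, and let $L_n=\prod_{i=1}^n p_i^{X_i}(1-p_i)^{1-X_i}$. The summands of $\log L_n$ have no common bound as the $p_i$ approach $0$ or $1$. Hence Hoeffding's inequality [5] gives no estimate that is distribution-free, that is, uniform in the $p_i$.

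Zhao [8] found such an estimate: for every $\epsilon>0$,

$$\mathbb P\left(\left|\sum_{i=1}^n (X_i-p_i)\log p_i\right|\ge n\epsilon\right)\le 2\exp\left(-\frac{n\epsilon^2}{2(1+\epsilon)}\right).$$

Larger alphabets are treated in [9, 10]. Following [2], call a centered variable $Y$ sub-gamma with variance factor $\nu>0$ and scale $b>0$, written $\mathrm{sub}\,\Gamma(\nu,b)$, if its moment generating function (MGF) obeys

$$\mathbb E e^{\lambda Y}\le \exp\left(\frac{\nu\lambda^2}{2(1-b|\lambda|)}\right)\qquad\text{for }|\lambda|<1/b .$$

Zhao showed that $(X_i-p_i)\log p_i$ is $\mathrm{sub}\,\Gamma(1,1)$. Ren [7, Theorems 1 and 2] determined the optimal variance factors for this variable and for the centered summands of $\log L_n$. They are, respectively,

$$\gamma:=\max_{0<x<1}x(1-x)(\log x)^2,\qquad \gamma_0:=\max_{0<x<1}x(1-x)\left(\log\frac{x}{1-x}\right)^2 .$$

Ren's proof estimates the moments of every order, verifies Bernstein's moment condition by induction, and sums the exponential series. The base cases need numerical estimates of $\gamma$ and $\gamma_0$, and the third moment for $\log L_n$ needs a further numerical maximization.

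We show that the second moment is enough. For $Y=(X-p)\log p$ and $|\lambda|<1$, the trivial bound $e^{\lambda Y}\le p^{-|\lambda|}$ turns the factor $p$ in the variance into $p^{1-|\lambda|}$. The result is at most $(1-|\lambda|)^{-3}$ times the variance at the parameter $p^{1-|\lambda|}$. Two integrations of $(1-|\lambda|)^{-3}$ then give exactly the sub-gamma function $\lambda^2/(2(1-|\lambda|))$.

The idea of applying a uniform variance bound at a power of the original probabilities comes from Fradelizi, Madiman and Wang [4, Theorem 3.1]; see [6] for its use with discrete laws. They express the second derivative of the log-MGF of $\log f(X)$, where $X\sim f$, through the variance of the log-likelihood of a tilted law proportional to $f^{1+\lambda}$. On a two-point space this gives another short route to Theorem 2 below, with a sharper exponent. Their theorem does not cover Theorem 1, because $X\log p$ is not the log-likelihood of $X$. Our argument needs no change of measure, and it treats both theorems and both tails in the same way.

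Section 2 proves the two Bernstein-type inequalities and the optimality of their constants, without using any result from the papers above. Section 3 deals with the right tail, Sect. 4 with dependent variables, and Sect. 5 concludes.

*Notation:* Logarithms are natural, and $h(u):=1+u-\sqrt{1+2u}$. We write

$$Y_i:=(X_i-p_i)\log p_i,\qquad Z_i:=(X_i-p_i)\log\frac{p_i}{1-p_i},$$

with $Y_i=Z_i=0$ if $p_i\in\{0,1\}$, in agreement with $0\log0=0$. Both variables are centered, and $\log L_n-\mathbb E\log L_n=\sum_i Z_i$. The index $i$ is dropped when a single summand is considered.

## 2 Bernstein's inequality

We begin with the main result of [7].

**Theorem 1** (Ren) *If $X_i\sim\mathrm{Ber}(p_i)$, $1\le i\le n$, are independent, with arbitrary $p_i\in[0,1]$, then for every $\epsilon>0$,*

$$\mathbb P\left(\left|\sum_{i=1}^n (X_i-p_i)\log p_i\right|\ge n\epsilon\right)\le 2\exp\left(-n\gamma\, h\left(\frac{\epsilon}{\gamma}\right)\right). \tag{1}$$

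*Proof* Consider one summand $Y$ with $0<p<1$, and let $M(\lambda):=\mathbb E e^{\lambda Y}$. For $|\lambda|<1$ put $s:=1-|\lambda|$ and $x:=p^s$. Since $|Y|\le|\log p|$, we have $e^{\lambda Y}\le p^{-|\lambda|}$. Bernoulli's inequality $p^s\le 1-s(1-p)$ says that $1-p\le(1-x)/s$. As $\mathbb EY^2=p(1-p)(\log p)^2$, we obtain

$$M''(\lambda)=\mathbb E\big(Y^2e^{\lambda Y}\big)\le p^s(1-p)(\log p)^2\le x\cdot\frac{1-x}{s}\cdot\frac{(\log x)^2}{s^2}\le\frac{\gamma}{(1-|\lambda|)^3}. \tag{2}$$

Since $M(0)=1$ and $M'(0)=0$, integrating twice gives

$$M(\lambda)\le 1+\gamma\int_0^{|\lambda|}\frac{|\lambda|-t}{(1-t)^3}\,dt=1+\frac{\gamma\lambda^2}{2(1-|\lambda|)}\le\exp\left(\frac{\gamma\lambda^2}{2(1-|\lambda|)}\right). \tag{3}$$

This also holds for $p\in\{0,1\}$, where $M\equiv1$.

What remains is the usual Chernoff bound. By independence and Markov's inequality, for $0<\lambda<1$ and either sign,

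$$\mathbb P\left(\pm\sum_{i=1}^nY_i\ge n\epsilon\right)\le\exp\left(-n\left[\lambda\epsilon-\frac{\gamma\lambda^2}{2(1-\lambda)}\right]\right).$$

Take $\lambda=1-1/w$, where $w:=\sqrt{1+2\epsilon/\gamma}$. Then $\epsilon=\gamma(w^2-1)/2$ and $\lambda/(1-\lambda)=w-1$, so the bracket equals $\gamma(w-1)^2/2=\gamma h(\epsilon/\gamma)$. Adding the two tails proves (1). □

*Remark 1* The constants in (3) are optimal, as observed in [7, Remark 1] and [8, Proposition 1]. Indeed, suppose that $Y$ is $\mathrm{sub}\,\Gamma(\nu,b)$ for every $p$. Comparing second-order terms at $\lambda=0$ gives $\nu\ge\mathbb EY^2$ for every $p$, so $\nu\ge\gamma$. If $b<1$, fix $\lambda\in(-1/b,-1)$. Then $M(\lambda)$ must be bounded in $p$, whereas $M(\lambda)\ge p^{1+\lambda(1-p)}\to\infty$ as $p\to0$. Thus $b\ge1$.

For the full log-likelihood, we raise the odds to the power $s$ instead of the probability.

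**Theorem 2** (Ren) *With $X_1,\dots,X_n$ as in Theorem 1, for every $\epsilon>0$,*

$$\mathbb P\big(|\log L_n-\mathbb E\log L_n|\ge n\epsilon\big)\le2\exp\left(-n\gamma_0\,h\left(\frac{\epsilon}{\gamma_0}\right)\right). \tag{4}$$

*Proof* It suffices to prove the bound (2) for $Z$, with $\gamma_0$ in place of $\gamma$, since the rest of the preceding proof then applies unchanged. Replacing $(X,p)$ by $(1-X,1-p)$ does not alter $Z$, so we may assume that $r:=p/(1-p)\in(0,1]$. In terms of odds,

$$|Z|\le|\log r|,\qquad \mathbb EZ^2=\frac{r(\log r)^2}{(1+r)^2},\qquad\gamma_0=\max_{x>0}\frac{x(\log x)^2}{(1+x)^2}.$$

The function $t\mapsto t(1+r^t)^2$ is increasing, because its derivative is $(1+r^t)(1+r^t+2r^t\log r^t)$ and $y\log y\ge-1/e>-1/2$ for $y>0$. With $s:=1-|\lambda|\in(0,1]$ and $x:=r^s$, this gives $s(1+x)^2\le(1+r)^2$. Therefore

$$\mathbb E\big(Z^2e^{\lambda Z}\big)\le\frac{r^s(\log r)^2}{(1+r)^2}\le\frac{x(\log x)^2}{s^3(1+x)^2}\le\frac{\gamma_0}{(1-|\lambda|)^3},$$

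as required. □

*Remark 2* The argument of Remark 1 shows that the constants $(\gamma_0,1)$ are optimal for $Z$. Here $\max_p\mathbb EZ^2=\gamma_0$, and for $\lambda<-1$ we have $\mathbb Ee^{\lambda Z}\ge p\,r^{\lambda(1-p)}\to\infty$ as $p\to0$.

## 3 Bennett's inequality

The other two results of Ren [7, Theorems 3 and 4] bound the right-tail probabilities at level $n\epsilon$ by

$$\exp\left(-\frac{n\nu}{\beta^2}\,g\left(\frac{\beta\epsilon}{\nu}\right)\right),\qquad g(u):=(1+u)\log(1+u)-u. \tag{5}$$

For $\sum_iY_i$ the constants are $\nu=\gamma$ and $\beta=1/e$. For $\sum_iZ_i$ they are $\nu=\gamma_0$ and $\beta=\max_{0<x<1}(1-x)\log\frac{x}{1-x}$. Since $g'(u)=\log(1+u)\le u$, we have $g(u)\le u^2/2$ for $u\ge0$. Both cases of (5) therefore follow from the next theorem.

**Theorem 3** *With $X_1,\dots,X_n$ as in Theorem 1, for every $\epsilon>0$,*

$$\mathbb P\left(\sum_{i=1}^nY_i\ge n\epsilon\right)\le e^{-n\epsilon^2/(2\gamma)},\qquad\mathbb P\left(\sum_{i=1}^nZ_i\ge n\epsilon\right)\le e^{-n\epsilon^2/(2\gamma_0)}. \tag{6}$$

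*Proof* Write a summand with $0<p<1$ as $(X-p)c(p)$. For $Y$, take $c(p)=\log p$ on $(0,1)$ and $\nu=\gamma$. For $Z$, use the symmetry above to take $c(p)=\log\frac p{1-p}$ on $(0,1/2]$ and $\nu=\gamma_0$. In both cases $c$ is nonpositive and increasing.

Let $\psi(\lambda)=\log(1-p+pe^{\lambda c(p)})-\lambda p\,c(p)$ be the log-MGF of the summand. For $\lambda\ge0$ we have

$$q:=\frac{pe^{\lambda c(p)}}{1-p+pe^{\lambda c(p)}}\in(0,p],\qquad\psi''(\lambda)=q(1-q)c(p)^2\le q(1-q)c(q)^2\le\nu .$$

Since $\psi(0)=\psi'(0)=0$, it follows that $\psi(\lambda)\le\nu\lambda^2/2$, a bound that is trivial for $p\in\{0,1\}$. The Chernoff bound with $\lambda=\epsilon/\nu$ gives (6). □

*Remark 3* The formula for $\psi''$ is the one used to prove Hoeffding's lemma [5]. For $p\le1/2$, the bound on $\psi$ also follows from Berend and Kontorovich [1, Lemma 5]. The second inequality in (6) is thus already a consequence of their work.

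## 4 Extensions

Since the MGF bounds are uniform in $p$, the standard martingale form of the Chernoff method removes the independence assumption. Let $X_1,\dots,X_n$ be any $\{0,1\}$-valued variables, and define $Y_i$ and $Z_i$ using the random parameters $p_i:=\mathbb P(X_i=1\mid X_1,\dots,X_{i-1})$. Then (3) bounds $\mathbb E(e^{\lambda Y_i}\mid X_1,\dots,X_{i-1})$, and successive conditioning gives

$$\mathbb E\exp\left(\lambda\sum_{i=1}^nY_i\right)\le\exp\left(\frac{n\gamma\lambda^2}{2(1-|\lambda|)}\right)\qquad\text{for }|\lambda|<1 .$$

The other MGF bounds iterate in the same way. Hence the bounds in (1), (4) and (6) remain valid for $\sum_iY_i$ and $\sum_iZ_i$. In this setting $\sum_iZ_i$ is the log-likelihood with each term centered at its conditional mean, and it need not equal $\log L_n-\mathbb E\log L_n$.

## 5 Conclusion

Ren's Bernstein-type inequalities, with their optimal sub-gamma constants, follow from the estimate (2) and its analogue for the odds. The proof also accounts for the constants. The variance factor is the maximal variance because $M''(\lambda)$ is controlled by the variance at another parameter. The scale is $1$ because $p^{1-|\lambda|}$ lies in $(0,1)$ exactly when $|\lambda|<1$.
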